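# Coefficient Extraction for Finite Termination of Active-Support Refinement in Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-support refinement solves discrete optimal transport (OT) through a sequence of sparse restricted problems. The main theorem of Xia, Ding, Liang, and Zhang states that, under a symbolic lexicographic rule, it stops at a global optimum after finitely many iterations. We prove this theorem in full from one identity: the dual potentials are the coefficients of the symbolic transport cost. Inserting a violated constraint changes the potentials, so it changes the cost. The proof uses no support graph, basis, nondegeneracy lemma, or pivot. We also give a short proof of the same authors' second theorem, on averaged semi-discrete potentials. A comparison principle replaces their empirical-process analysis and removes their moment, anti-concentration, and second-order smoothness assumptions.

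**Index Terms.** Optimal transport, column generation, lexicographic perturbation, semi-discrete transport.

## I. Introduction

Discrete OT between $m$ sources and $n$ targets is a linear program with $mn$ variables. Given real costs $c_{ij}$ and positive marginals $\mathbf a,\mathbf b$ of equal total mass, it reads

$$
\min_{\mathbf x\ge0}\ \langle\mathbf c,\mathbf x\rangle
\quad\text{s.t.}\quad \sum_j x_{ij}=a_i,\quad \sum_i x_{ij}=b_j. \tag{1}
$$

The solver HELLO [1] stores only a small set of edges. It solves (1) on that set, inserts edges whose dual constraints fail, and discards unused edges. A discarded edge can return, so termination requires proof. The proof in [1] perturbs the marginals by powers of an infinitesimal.

*a) Related work:* Three lines of work bear on this result.

The argument in [1, App. E] is combinatorial. It excludes equalities between partial sums of the marginals and deduces that every feasible support is connected. It then constructs an improving alternating cycle, and uses connectivity again to obtain real potentials. Friesecke and Penka [2] prove convergence of the related GenCol algorithm through cyclical monotonicity.

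Lexicographic perturbation goes back to Charnes [3] and to Dantzig, Orden, and Wolfe [4]. It is known that the perturbed value of a *basis* lists its dual solution, and that an optimal basis selects the lexicographically largest dual optimum. See He and Lee [5, Sec. 4] and Lee [6, Lemma 3.2]. Constraint-exchange methods also terminate by lexicographic progress [7]. These are the closest antecedents of our proof, and the descent principle is theirs. However, the theorem of [1] allows nonbasic couplings and series-valued potentials. The basis argument must therefore produce an optimal basis, show that it is nondegenerate, and identify its dual with the one actually returned.

For semi-discrete OT, limit theorems for potentials appear in [8], [9], where the discrete marginal is sampled. The continuous marginal is sampled in [1, App. F] and, for log-concave densities, by Jeon [10, Lemmas 8 and 11]. Both use Vapnik–Chervonenkis (VC) bounds. Asymptotic normality can also be approached through convex M-estimation [11].

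*b) Our approach:* We apply complementary slackness to one power of the infinitesimal at a time. This reads the potentials off the cost for every possible output of the oracle. Table I compares the arguments.

**Table I. Steps in the termination proof.**

| Step | Proof in [1] | Basis argument | This paper |
|---|---|---|---|
| Excluding degeneracy | Partial sums, connectivity | Rows of the basis inverse | Not needed |
| Strict descent | Alternating cycle | Pivot, or dual uniqueness | Lemma A.1 |
| Real potentials | Propagation along the support | Basic dual and its uniqueness | Lemma A.1 |

The paper makes two contributions:

- *Finite termination:* We derive the main theorem of [1] from a single comparison of coefficients, under the same hypotheses.
- *Error scaling:* We derive the semi-discrete theorem of [1] from a comparison lemma, under weaker hypotheses and with convergence of all moments.

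No result of [1] is used in either proof.

## II. Symbolic Active-Support Refinement

### A. The Overall Framework

Let $\mathbb K=\mathbb R((\xi))$ be the field of formal Laurent series, and write $[u]_t$ for the coefficient of $\xi^t$ in $u$. A series is positive when its lowest-order nonzero coefficient is positive. The symbolic marginals of [1] are

$$
a_i^\xi=a_i+\xi^i\quad(i\le m),\qquad
b_j^\xi=b_j+\xi^{m+j}\quad(j<n),\qquad
b_n^\xi=\sum_i a_i^\xi-\sum_{j<n}b_j^\xi .
$$

A *symbolic coupling* is a nonnegative $\mathbf x\in\mathbb K^{m\times n}$ with these marginals. Its support is $\operatorname{supp}(\mathbf x)=\{(i,j):x_{ij}>0\}$. An active support $\mathcal N\subseteq[m]\times[n]$ is *symbolically feasible* if it contains the support of a symbolic coupling.

Given such an $\mathcal N$, the *exact symbolic oracle* returns any primal–dual optimum $(\mathbf x,\mathbf f,\mathbf g)$ over $\mathbb K$ of the problem restricted to $\mathcal N$. That is, $\mathbf x$ is a symbolic coupling supported in $\mathcal N$, and

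$$
f_i+g_j\le c_{ij}\ \text{ on }\mathcal N,\qquad
f_i+g_j=c_{ij}\ \text{ on }\operatorname{supp}(\mathbf x). \tag{2}
$$

These are the usual optimality conditions, valid over any ordered field. They certify optimality because every coupling $\mathbf x'$ with the same marginals as $\mathbf x$ satisfies

$$
\langle\mathbf c,\mathbf x'\rangle-\langle\mathbf c,\mathbf x\rangle
=\sum_{i,j}(c_{ij}-f_i-g_j)\,x'_{ij}. \tag{3}
$$

Only the sums $f_i+g_j$ matter, so we shift the potentials to have $g_n=0$.

At iteration $k$, the oracle returns $(\mathbf x^k,\mathbf f^k,\mathbf g^k)$ on $\mathcal N^k$. The set of dual violators is

$$
\mathcal V^k=\{(i,j)\in[m]\times[n]:f_i^k+g_j^k>c_{ij}\}.
$$

Refinement stops if $\mathcal V^k=\emptyset$. Otherwise it chooses a new support $\mathcal N^{k+1}$.

**Definition II.1 (Admissible update [1]).** The update is *admissible* if $\mathcal N^{k+1}$ contains $\operatorname{supp}(\mathbf x^k)$ and at least one edge of $\mathcal V^k$.

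### B. Convergence Analysis

The following is the main theorem of [1], in the formal version given in its Appendix E.

**Theorem II.2 (Finite termination).** *Let $\mathcal N^0$ be symbolically feasible. Every run of refinement with an exact symbolic oracle and admissible updates stops after finitely many iterations. The final coupling $\widehat{\mathbf x}$ is optimal among all symbolic couplings. It contains no negative power of $\xi$, and its constant term $[\widehat{\mathbf x}]_0$ is a global optimum of (1).*

Appendix A contains the complete proof.

## III. Beyond Discrete OT: Averaged Semi-Discrete Potentials

Fix a source distribution $\mu$, real measurable costs $c_j(s)=c(s,d_j)$ for $n\ge2$ targets, and a positive probability vector $\mathbf b$. The cell $L_j(\mathbf g)$ consists of the points $s$ for which $j$ is the smallest index minimizing $c_j(s)-g_j$. Define

$$
p_j(\mathbf g)=\mu(L_j(\mathbf g)),\qquad
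\Phi(\mathbf g)=\sum_{j=1}^n\frac{(p_j(\mathbf g)-b_j)^2}{b_j}.
$$

For independent samples $S_1,\dots,S_m\sim\mu$, let $\mathbf G_m$ be any measurable choice of maximizer of

$$
\Psi_m(\mathbf g)=\langle\mathbf b,\mathbf g\rangle+\frac1m\sum_{k=1}^m\min_j\{c_j(S_k)-g_j\}.
$$

The estimator $\overline{\mathbf G}_{m,R}$ of [1] averages $R$ independent copies of $\mathbf G_m$. Adding a constant to $\mathbf g$ changes neither the cells nor $\Psi_m$. We therefore set $g_n=0$ and regard potentials as vectors in $\mathbb R^{n-1}$.

**Assumption III.1.** There is a $\mathbf g^\star$ with $\mathbf p(\mathbf g^\star)=\mathbf b$ at which $(p_1,\dots,p_{n-1})$ is differentiable, with invertible Jacobian $H$.

**Theorem III.2 (Error scaling).** *Under Assumption III.1, for each fixed $R$, the variable $mR\,\Phi(\overline{\mathbf G}_{m,R})$ converges to $\chi^2_{n-1}$ in distribution and in all moments as $m\to\infty$. In particular, uniformly over any fixed range $1\le R\le R_{\max}$,*

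$$
\mathbb E\,\Phi(\overline{\mathbf G}_{m,R})=\frac{n-1}{mR}+o(m^{-1}),\qquad
\operatorname{Var}\Phi(\overline{\mathbf G}_{m,R})=\frac{2(n-1)}{m^2R^2}+o(m^{-2}).
$$

The proof is in Appendix B.

**Remark III.3 (Relation to [1]).** The hypotheses of [1, App. F] include positive definiteness of $J=D\mathbf p(\mathbf g^\star)$ on $\mathbf b^\perp$. This makes $H$ invertible. Indeed, suppose $H\mathbf u=0$, and put $u_n=0$. Then $J\mathbf u=0$, since the masses sum to one. Also $J\mathbf 1=0$, so $\mathbf u-\langle\mathbf b,\mathbf u\rangle\mathbf 1$ lies in $\mathbf b^\perp\cap\ker J=\{0\}$. Hence $\mathbf u=0$. The quadratic cost, source moments, anti-concentration, and $C^2$ regularity assumed in [1] are not needed.

## IV. Conclusion

Finite termination of symbolic refinement follows because the restricted cost determines the potentials. The error scaling of averaged potentials follows because cell masses at deterministic test points bracket the empirical optimum. As in [1], both results concern exact solves. Useful bounds on the number of refinement iterations remain a question for further work.

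## References

[1] W. Xia, Q. Ding, J. Liang, and X. Zhang, "Dual-guided hierarchical edge localization for large-scale optimal transport across dimensions," arXiv:2609.13010, 2026.

[2] G. Friesecke and M. Penka, "Convergence proof for the GenCol algorithm in the case of two-marginal optimal transport," *Math. Comp.*, vol. 94, pp. 263–275, 2025.

[3] A. Charnes, "Optimality and degeneracy in linear programming," *Econometrica*, vol. 20, pp. 160–170, 1952.

[4] G. B. Dantzig, A. Orden, and P. Wolfe, "The generalized simplex method for minimizing a linear form under linear inequality restraints," *Pacific J. Math.*, vol. 5, pp. 183–195, 1955.

[5] Q. He and J. Lee, "Another pedagogy for pure-integer Gomory," arXiv:1507.05358, 2015.

[6] J. Lee, "Pivot-rule-agnostic finite Gomory methods for pure- and mixed-integer linear optimization," arXiv:2612.37582, 2026.

[7] G. Notarstefano and F. Bullo, "Distributed abstract optimization via constraints consensus: Theory and applications," arXiv:0910.5816, 2009.

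[8] E. del Barrio, A. González-Sanz, and J.-M. Loubes, "Central limit theorems for semidiscrete Wasserstein distances," arXiv:2202.06380, 2022.

[9] R. Sadhu, Z. Goldfeld, and K. Kato, "Stability and statistical inference for semidiscrete optimal transport maps," arXiv:2303.10155, 2023.

[10] J. Jeon, "Sharp error asymptotics for expected batch optimal transport plans: The semidiscrete case," arXiv:2612.01230, 2026.

[11] W. Niemiro, "Asymptotics for M-estimators defined by convex minimization," *Ann. Statist.*, vol. 20, pp. 1514–1533, 1992.

[12] F. Léger and M. Sylvestre, "A synthetic approach to comparison principles for variational problems, with applications to optimal transport," arXiv:2506.18884, 2025.

[13] R. J. Serfling, *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

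## Appendix A. Proof of Finite Termination

The proof rests on one lemma.

**Lemma A.1 (The potentials are coefficients of the cost).** *Let $\mathbf x$ be a symbolic coupling with cost $z=\langle\mathbf c,\mathbf x\rangle$. Suppose $\mathbf f\in\mathbb K^m$ and $\mathbf g\in\mathbb K^n$ satisfy $g_n=0$ and $f_i+g_j=c_{ij}$ on $\operatorname{supp}(\mathbf x)$. Then*

$$
f_i=[z]_i\quad(i\le m),\qquad g_j=[z]_{m+j}\quad(j<n).
$$

*In particular, the potentials are real and are determined by $z$.*

*Proof.* Fix $t\in\mathbb Z$. The costs are real, so $[f_i]_t+[g_j]_t=\delta_{t0}\,c_{ij}$ on $\operatorname{supp}(\mathbf x)$, where $\delta_{t0}$ is the Kronecker delta. Multiply by $x_{ij}$ and sum over all edges:

$$
\sum_{i\le m}(a_i+\xi^i)\,[f_i]_t+\sum_{j<n}(b_j+\xi^{m+j})\,[g_j]_t=\delta_{t0}\,z .
$$

Comparing the coefficients of $\xi^i$ and $\xi^{m+j}$ gives $[f_i]_t=\delta_{t0}[z]_i$ and $[g_j]_t=\delta_{t0}[z]_{m+j}$. ∎

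*Proof of Theorem II.2.*

*Termination.* Put $z^k=\langle\mathbf c,\mathbf x^k\rangle$, and suppose iteration $k$ is not the last. The coupling $\mathbf x^k$ is supported in $\mathcal N^{k+1}$, so that support is feasible and $z^{k+1}\le z^k$. Some edge of $\mathcal N^{k+1}$ has a constraint that the old potentials violate and the new potentials satisfy. The potentials therefore differ, and Lemma A.1 gives $z^{k+1}\ne z^k$. Thus the optimal values strictly decrease, and no active support occurs twice. There are finitely many supports, so the run stops.

*Optimality.* At the last iteration, $f_i+g_j\le c_{ij}$ on every edge. By (3), $\widehat{\mathbf x}$ is a global symbolic optimum. The inequalities $0\le\widehat x_{ij}\le a_i^\xi$ exclude negative powers of $\xi$ and give $[\widehat x_{ij}]_0\ge0$. Taking constant terms in the marginal equations shows that $[\widehat{\mathbf x}]_0$ is feasible for (1). Its support lies in $\operatorname{supp}(\widehat{\mathbf x})$, where the final potentials are tight, and these potentials are real by Lemma A.1. Identity (3), now over $\mathbb R$, shows that $[\widehat{\mathbf x}]_0$ is optimal. ∎

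## Appendix B. Proof of the Error Scaling

We bracket the empirical potential as in the textbook treatment of sample quantiles [13, Sec. 2.3]. In several dimensions this requires a comparison principle. Such principles are known in OT [12], and we prove the version needed here.

Let $\widehat p_j(\mathbf g)$ be the fraction of the samples lying in $L_j(\mathbf g)$. Vectors are restricted to their first $n-1$ coordinates unless stated otherwise. Inequalities are coordinatewise, and $\|\cdot\|$ is the maximum norm or its operator norm. Set

$$
\mathbf h_m=\mathbf G_m-\mathbf g^\star,\qquad
\mathbf Z_m=\sqrt m\,(\widehat{\mathbf p}(\mathbf g^\star)-\mathbf b),\qquad
\mathbf v=H^{-1}\mathbf 1 .
$$

### A. Comparison Principle

**Lemma B.1 (Comparison).** *Let $\mathbf G$ maximize $\Psi_m$, and let $G_n=g_n=0$. If $\widehat p_j(\mathbf g)>b_j$ for all $j<n$, then $\mathbf G\le\mathbf g$. If $\widehat p_j(\mathbf g)<b_j$ for all $j<n$, then $\mathbf G\ge\mathbf g$.*

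*Proof.* Let $I\subseteq[n]$ be such that $G_j-g_j>G_l-g_l$ whenever $j\in I$ and $l\notin I$. A sample $S_k\in L_j(\mathbf g)$ with $j\in I$ then satisfies $c_j(S_k)-G_j<c_l(S_k)-G_l$ for all $l\notin I$.

Lower the coordinates of $\mathbf G$ in $I$ by a small $\delta>0$. The minimum in $\Psi_m$ rises by $\delta$ at each such sample and falls at no sample. The linear term falls by $\delta\sum_{j\in I}b_j$. Since $\mathbf G$ is a maximizer,

$$
\sum_{j\in I}\widehat p_j(\mathbf g)\le\sum_{j\in I}b_j. \tag{4}
$$

For the first claim, take $I=\{j:G_j>g_j\}$. This set omits $n$, so (4) forces it to be empty. For the second, take $I=\{j:G_j\ge g_j\}$. Its complement omits $n$ and satisfies the reverse of (4), so the complement is empty. ∎

### B. Concentration and Linearization

Testing at two points gives a tail bound. We use Hoeffding's inequality [14]: a mean of $m$ independent indicators exceeds its expectation by at least $s>0$ with probability at most $e^{-2ms^2}$, and likewise for deviations below.

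**Lemma B.2 (Tail bound).** *There is a $t_0>0$ such that, for all $m$ and $0<t\le t_0$,*

$$
\mathbb P(\|\mathbf h_m\|>t\|\mathbf v\|)\le2(n-1)e^{-mt^2/2}.
$$

*Proof.* Differentiability gives $p_j(\mathbf g^\star\pm t\mathbf v)=b_j\pm t+o(t)$ for $j<n$. Choose $t_0$ so that the error is at most $t/2$ for $t\le t_0$. By Hoeffding's inequality, outside an event of the stated probability,

$$
\widehat p_j(\mathbf g^\star-t\mathbf v)<b_j<\widehat p_j(\mathbf g^\star+t\mathbf v)\qquad(j<n).
$$

Lemma B.1 then gives $-t\mathbf v\le\mathbf h_m\le t\mathbf v$. ∎

Testing on a finite grid gives the first-order expansion.

**Lemma B.3 (Linearization).** *$\sqrt m\,\mathbf h_m+H^{-1}\mathbf Z_m\to0$ in probability.*

*Proof.* For fixed $\mathbf u\in\mathbb R^{n-1}$, put $\mathbf g=\mathbf g^\star+\mathbf u/\sqrt m$ and define $\mathbf r_m(\mathbf u)$ by

$$
\sqrt m\,(\widehat{\mathbf p}(\mathbf g)-\mathbf b)=\mathbf Z_m+H\mathbf u+\mathbf r_m(\mathbf u). \tag{5}
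$$

The mean of $\mathbf r_m(\mathbf u)$ tends to zero by differentiability. Its $j$th coordinate has variance at most $\mu(L_j(\mathbf g)\triangle L_j(\mathbf g^\star))$.

The cell $L_j$ grows with each difference $g_j-g_l$. With $\delta=\|\mathbf u\|/\sqrt m$, both cells therefore lie between $L_j(\mathbf g^\star-2\delta\mathbf e_j)$ and $L_j(\mathbf g^\star+2\delta\mathbf e_j)$; a similar inclusion appears in [10, Lemma 6]. Continuity of $p_j$ at $\mathbf g^\star$ shows that the variance tends to zero. Hence $\mathbf r_m(\mathbf u)\to0$ in probability.

Now fix $\varepsilon,M>0$. Choose a finite set $U$ such that each $\mathbf z$ with $\|\mathbf z\|\le M$ has some $\mathbf u\in U$ with $\|H\mathbf u+\mathbf z\|\le\varepsilon$. With probability tending to one,

$$
\|\mathbf r_m(\mathbf u\pm3\varepsilon\mathbf v)\|<\varepsilon\qquad\text{for all }\mathbf u\in U.
$$

Suppose this holds and $\|\mathbf Z_m\|\le M$, and pick $\mathbf u\in U$ for $\mathbf z=\mathbf Z_m$. Since $H\mathbf v=\mathbf 1$, every coordinate of (5) is positive at $\mathbf u+3\varepsilon\mathbf v$ and negative at $\mathbf u-3\varepsilon\mathbf v$. Lemma B.1 yields

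$$
\mathbf u-3\varepsilon\mathbf v\le\sqrt m\,\mathbf h_m\le\mathbf u+3\varepsilon\mathbf v,
\qquad\text{so}\qquad
\|\sqrt m\,\mathbf h_m+H^{-1}\mathbf Z_m\|\le4\varepsilon\|H^{-1}\|.
$$

Chebyshev's inequality gives $\mathbb P(\|\mathbf Z_m\|>M)\le(n-1)/(4M^2)$. As $M$ and $\varepsilon$ are arbitrary, the claim follows. ∎

### C. Proof of Theorem III.2

Write $Y_m=mR\,\Phi(\overline{\mathbf G}_{m,R})$, and let $\mathbf h_m^{(r)}$ be the error in repetition $r$.

*Distribution.* Let $N_j$ count the points in $L_j(\mathbf g^\star)$ among all $mR$ samples. Average Lemma B.3 over the repetitions. The resulting error $\overline{\mathbf G}_{m,R}-\mathbf g^\star$ is $O_{\mathbb P}(m^{-1/2})$, so differentiability gives

$$
\sqrt m\,\bigl(p_j(\overline{\mathbf G}_{m,R})-b_j\bigr)
=-\sqrt m\left(\frac{N_j}{mR}-b_j\right)+o_{\mathbb P}(1)\qquad(j<n).
$$

Summing over $j<n$ gives the same relation for $j=n$. Consequently,

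$$
Y_m=\sum_{j=1}^n\frac{(N_j-mRb_j)^2}{mRb_j}+o_{\mathbb P}(1).
$$

The sum is Pearson's statistic for a multinomial sample with probabilities $\mathbf b$. It converges in distribution to $\chi^2_{n-1}$ by the multinomial central limit theorem.

*Moments.* The map $\mathbf p$ is bounded, and it is differentiable at $\mathbf g^\star$. Hence there is a constant $C>0$ such that

$$
\Phi(\mathbf g^\star+\mathbf h)\le C\min\{\|\mathbf h\|/\|\mathbf v\|,\,t_0\}^2\qquad\text{for all }\mathbf h.
$$

The norm of an average is at most the largest norm, so

$$
Y_m\le CR\max_{r\le R}T_r^2,\qquad
T_r=\sqrt m\,\min\{\|\mathbf h_m^{(r)}\|/\|\mathbf v\|,\,t_0\}.
$$

We have $\mathbb P(T_r>s)\le2(n-1)e^{-s^2/2}$ for every $s>0$. For $s<\sqrt m\,t_0$ this is Lemma B.2, and otherwise the event is empty. Thus $Y_m$ has an exponential tail, uniformly in $m$. Every power of $Y_m$ is uniformly integrable, and all moments converge.

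The limit law has mean $n-1$ and variance $2(n-1)$, which gives the two expansions. They are uniform over $1\le R\le R_{\max}$ because that range is finite. ∎
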